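# A Short Proof of Coherence in Networks with Distributed PI and PD Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Tegling and Sandberg that distributed PI and PD control keep the per-node variance of a double-integrator network bounded as the network grows. The theorem concerns connected undirected graphs with mutually proportional coupling gains, where every agent measures its own velocity (PI) or position (PD). We give one elementary argument that yields stability, the exact variance and the original bounds for both controllers. Each modal impulse response splits into two orthogonal parts, and each part is evaluated by integrating a total derivative. No Lyapunov equation is solved. We also correct a missing term in the original PI formula. Finally, we show that for symmetric gains that are not proportional, the PD bound is unchanged. The PI bound then holds up to a factor of two if the averaging gains are positive and at most a fixed multiple of the position gains.

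## I. Introduction

A noisy consensus network is called *coherent* if the variance of the agents' deviations from their average, counted per agent, stays bounded as the network grows. For double integrators on a ring, static local feedback achieves this only with absolute measurements of both position and velocity [1]. Tegling and Sandberg [2] showed that one of the two is enough when the controller is dynamic. They considered a *distributed averaging PI (DAPI)* controller, which uses absolute velocity, and a *filtered distributed PD (F-DPD)* controller, which uses absolute position. For proportional gains on connected undirected graphs, they obtained the variances in closed form, together with bounds that do not depend on the graph [2, Propositions 4.1 and 4.3, Corollaries 4.2 and 4.4].

The proof in [2] diagonalizes the Laplacian and then calls for a Lyapunov equation in six unknowns for each controller. These calculations are omitted there. Stability is taken from a thesis for one controller and from the Routh–Hurwitz test for the other. The bounds then rest on the monotonicity of two rational functions of the Laplacian eigenvalue. Related results for power networks [3] and toric lattices [4] are also derived from Lyapunov equations. One can instead substitute into a general formula for the $\mathcal H_2$ norm of a rational function [5, Chapter 5], [6, Lemma 2]. This presupposes stability and moves the calculation into the proof of that formula.

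We give a direct proof that uses none of these results. In both closed loops, the position is the sum of the scaled controller state and a remainder proportional to its integral. The two parts are orthogonal in $L^2$. Two ways of writing the equation of motion give their norms, and Pythagoras' theorem gives the variance in a form from which the bounds can be read off.

Several ingredients are known. The modal decomposition is the one in [2], and our stability argument is the classical positive-real one. Energy balances are standard in random vibration, see for example [7], [8]. The modal system is known in structural engineering as an oscillator with a Maxwell damper, for which closed-form responses are available [9]. A special case of the quantity $h$ below is used in [3] for tuning, after the norm has been computed. Our contribution is the derivation. Its identities could be extracted from a Lyapunov equation, but our choice of signals makes solving that equation unnecessary.

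Section II puts both controllers in a common form, and Sections III and IV contain the whole proof. Section V adds consequences for tuning and for non-proportional gains, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $\mathcal L$ be the Laplacian of a connected undirected graph with $N\ge2$ nodes and positive edge weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We write $\mathcal L_F,\mathcal L_G,\mathcal L_C$ for the Laplacians formed from symmetric gains $f_{ij},g_{ij},c_{ij}\ge0$ on the same edges.

For real signals on $[0,\infty)$, let $\langle\phi,\psi\rangle=\int_0^\infty\phi^T\psi\,dt$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. If a scalar signal $\phi$ and its derivative decay exponentially, then

$$-\langle\phi,\dot\phi\rangle=\tfrac12\,\phi(0)^2. \tag{1}$$

### B. Problem set-up

The agents obey $\dot x=v$, $\dot v=u+w$, where $x,v\in\mathbb R^N$. The components of $w$ are independent white noises of unit intensity, and all states start at zero. The controllers of [2] are

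$$
\begin{aligned}
\text{DAPI:}\quad & u=-\mathcal L_Fx-\mathcal L_Gv-g_0v+K_Iz, & \dot z&=-v-\mathcal L_Cz,\\
\text{F-DPD:}\quad & u=-\mathcal L_Fx-\mathcal L_Gv-f_0x+z, & \tau\dot z&=-K_Dv-z,
\end{aligned}
$$

with $K_I,K_D,\tau>0$ and $f_0,g_0\ge0$. We keep the following assumption from [2] until Section V-B.

**Assumption 1 (Proportional gains).** $\mathcal L_F=f\mathcal L$, $\mathcal L_G=g\mathcal L$ and $\mathcal L_C=c\mathcal L$ for some $f,g,c\ge0$.

In an orthonormal eigenbasis of $\mathcal L$, the noise keeps its distribution and both closed loops decouple. Using the same letters for the scalar coordinates, the mode with eigenvalue $\lambda_n$ reads

$$\dot x=v,\qquad \dot v=-av-bx-kq+w,\qquad \dot q=v-rq, \tag{2}$$

with the following substitutions.

| | $a=a_n$ | $b=b_n$ | $r=r_n$ | $k$ | $q$ |
|---|---|---|---|---|---|
| DAPI | $g_0+g\lambda_n$ | $f\lambda_n$ | $c\lambda_n$ | $K_I$ | $-z$ |
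| F-DPD | $g\lambda_n$ | $f_0+f\lambda_n$ | $1/\tau$ | $K_D/\tau$ | $-z/k$ |

### C. Performance metric

Coherence is measured by

$$V_N=\frac1N\lim_{t\to\infty}\mathbb E\{y(t)^Ty(t)\},\qquad y=\Big(I-\frac1N\mathbf 1\mathbf 1^T\Big)x .$$

The output $y$ discards the mode $n=1$ and keeps all others. The limiting variance of filtered white noise is the squared $L^2$ norm of the impulse response. Hence $NV_N$ is the sum over $n=2,\dots,N$ of $\|x\|^2$, where $x$ solves (2) with

$$w=0,\qquad x(0)=q(0)=0,\qquad v(0)=1. \tag{3}$$

## III. Variance of a Single Mode

**Lemma 3.1.** *Let $b,k>0$, and let $a,r\ge0$ with $a+r>0$. The solution of (2)–(3) decays exponentially, and*

$$\|x\|^2=\frac{1}{2\,(ab+1/h)},\qquad\text{where}\quad h=\frac1k\Big(\frac1{a+r}+\frac rb\Big). \tag{4}$$

*Proof.* Suppose first that $r>0$. The characteristic polynomial $(s+r)(s^2+as+b)+ks$ is nonzero at $s=0$. At any other $s$ with $\operatorname{Re}s\ge0$, dividing it by $s(s+r)$ gives $s+a+b/s+k/(s+r)$, which has positive real part. The system is therefore exponentially stable.

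Put $\eta=x-q$, so that $\dot\eta=rq$. The signals $x$, $q$ and $\eta$ start at zero, so (1) gives

$$\langle x,v\rangle=0,\qquad\langle q,v\rangle=r\|q\|^2,\qquad\langle\eta,q\rangle=0 .$$

In particular, $x=q+\eta$ is an orthogonal sum, with $\langle x,q\rangle=\|q\|^2$ and $\langle x,\eta\rangle=\|\eta\|^2$.

Now write the equation for $\dot v$ in two ways:

$$\frac{d}{dt}\,(v+ax)=-(bx+kq),\qquad \frac{d}{dt}\Big(v+ax+\frac kr\eta\Big)=-bx .$$

Both differentiated signals start at $1$, so (1) gives

$$\tfrac12=\langle v+ax,\;bx+kq\rangle=ab\|x\|^2+k(a+r)\|q\|^2, \tag{5}$$

$$\tfrac12=\Big\langle v+ax+\frac kr\eta,\;bx\Big\rangle=ab\|x\|^2+\frac{kb}{r}\|\eta\|^2. \tag{6}$$

Thus $\|x\|^2=\|q\|^2+\|\eta\|^2=h\,(\tfrac12-ab\|x\|^2)$, which is (4).

If $r=0$, then $a>0$, and $q=x$ solves the stable equation $\ddot x+a\dot x+(b+k)x=0$. In this case (5) alone gives (4). ∎

**Remark 1.** System (2) describes a unit mass held by a spring $b$, a damper $a$, and a branch in which a spring $k$ is in series with a damper $k/r$. The signals $q$ and $\eta$ are the extensions of the last two elements. The force in a damper is a time derivative, so it can be absorbed into the momentum. Absorbing one damper leads to (5), and absorbing both leads to (6).

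## IV. Distributed PI and PD Control

The main results of [2] now follow by substitution.

**Proposition 4.1.** *Let Assumption 1 hold. For DAPI, suppose that $f>0$ and $g_0+g+c>0$. For F-DPD, suppose that $f_0+f>0$. Then the closed loop is input-output stable from $w$ to $y$, and*

$$V_N=\frac1{2N}\sum_{n=2}^N\frac1{a_nb_n+1/h_n}, \tag{7}$$

*where*

$$h_n^{\mathrm{DAPI}}=\frac1{K_I}\Big(\frac1{g_0+(g+c)\lambda_n}+\frac cf\Big),\qquad
h_n^{\text{F-DPD}}=\frac1{K_D}\Big(\frac{\tau^2}{1+\tau g\lambda_n}+\frac1{f_0+f\lambda_n}\Big). \tag{8}$$

*Proof.* The hypotheses say that $b_n>0$ and $a_n+r_n>0$ for $n\ge2$. Apply Lemma 3.1 to each of these modes. ∎

These hypotheses exclude only the cases in which the formulas of [2] divide by zero.

**Corollary 4.2.** *Let Assumption 1 hold, with $f,g_0>0$ for DAPI and $f_0>0$ for F-DPD. Then, on every connected undirected graph with $N\ge2$ nodes,*

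$$0<V_N^{\mathrm{DAPI}}<\frac{f+cg_0}{2K_Ifg_0},\qquad 0<V_N^{\text{F-DPD}}<\frac{\tau^2f_0+1}{2f_0K_D}. \tag{9}$$

*Proof.* The sum in (7) has $N-1$ positive terms, and the $n$th is at most $h_n$. Dropping the terms with $\lambda_n$ from the denominators in (8) gives $h_n\le(1/g_0+c/f)/K_I$ and $h_n\le(\tau^2+1/f_0)/K_D$, respectively. ∎

**Remark 2 (Comparison with the original formulas).** For F-DPD, the denominator in (7) expands to

$$(f_0+f\lambda_n)\Big(g\lambda_n+\frac{K_D(\tau g\lambda_n+1)}{\tau^2(f_0+f\lambda_n)+\tau g\lambda_n+1}\Big),$$

as in [2, Eq. (17)]. For DAPI, it expands to

$$fg\lambda_n^2+\frac{K_If\big(g_0+(c+g)\lambda_n\big)+g_0f\lambda_n\big(c(c+g)\lambda_n+f+cg_0\big)}{f+cg_0+c(c+g)\lambda_n}.$$

The numerator in [2, Eq. (11)] has $c^2\lambda_n$ in place of $c(c+g)\lambda_n$, so that formula needs correcting when $cgg_0\ne0$. For example, if $N=2$ and $\lambda_2=f=g=g_0=c=K_I=1$, then $V_N=1/11$, while the printed formula gives $1/10$. Our expression agrees with the later lattice formula [4, Proposition 5] in the absence of measurement noise. The bounds (9) are exactly those stated in [2].

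## V. Choice of Controller Gains

### A. Tuning the filters

Under the hypotheses of Corollary 4.2, the filter parameters $c$ and $\tau$ enter (7) only through $h_n$, and each term of (7) increases with $h_n$. For F-DPD, $h_n$ increases with $\tau$, and therefore so does $V_N$. For DAPI,

$$K_I\,\frac{\partial h_n}{\partial c}=\frac1f-\frac{\lambda_n}{(g_0+(g+c)\lambda_n)^2}$$

has the sign of $c-c_n$, where $c_n=\sqrt{f/\lambda_n}-g-g_0/\lambda_n$. The best averaging gain for mode $n$ is thus $\max\{0,c_n\}$. On a complete graph with edge weight $l$, we have $\lambda_n=Nl$ for all $n\ge2$, so this gain minimizes $V_N$. This recovers [2, Eq. (19)], with the sign of its last term corrected. For $g=0$, the argument is that of [3, Theorem 2].

### B. Non-proportional gains

The splitting $x=q+\eta$ remains orthogonal when the network does not decouple into modes. This gives bounds without Assumption 1.

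**Proposition 5.1.** *Let the gains $f_{ij},g_{ij},c_{ij}$ be symmetric and nonnegative, but not necessarily proportional.*

*(i) If $f_0>0$, the F-DPD bound in (9) holds unchanged.*

*(ii) If $g_0>0$ and $0<c_{ij}\le\kappa f_{ij}$ on every edge, then $V_N^{\mathrm{DAPI}}<(1/g_0+\kappa)/K_I$.*

The proof is in the Appendix. For $\kappa=c/f$, the bound in (ii) is twice the one in (9).

## VI. Conclusions

With proportional gains, DAPI and F-DPD control reduce to the same three-state system, whose variance is determined by the two identities (5) and (6). The argument also explains the constants in [2]. Each is a sum of two terms, one for the controller state $q$ and one for the remainder $x-q$. We have not determined whether the factor of two in Proposition 5.1(ii) can be removed. As in [2], our model has no measurement noise, which is known to change the scaling under DAPI control [4].

## Appendix

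### Proof of Proposition 5.1

Restrict the closed loop to the invariant subspace $\mathbf 1^\perp$. It then has the form (2), with the same $k$ and $q$, and with symmetric matrices $A\succeq0$ and $B,R\succ0$ in place of $a,b,r$:

$$(A,B,R)=(g_0I+\mathcal L_G,\ \mathcal L_F,\ \mathcal L_C)\ \text{ for DAPI},\qquad (A,B,R)=(\mathcal L_G,\ f_0I+\mathcal L_F,\ I/\tau)\ \text{ for F-DPD}.$$

Let $D(s)=s^2I+sA+B+ks(sI+R)^{-1}$. The characteristic polynomial is $\det(sI+R)\det D(s)$. We have $D(0)=B$, and $D(s)/s$ has positive definite Hermitian part at every other $s$ with $\operatorname{Re}s\ge0$. The system is therefore exponentially stable. Its transfer matrix from $w$ to $x$ is $D(s)^{-1}$, which is symmetric.

Consider the impulse response with $v(0)=e$, a unit vector. Then $NV_N$ is the sum of $\|x\|^2$ as $e$ runs through an orthonormal basis of $\mathbf 1^\perp$. Put $\eta=x-q$, so that $\dot\eta=Rq$. Integrating the derivatives of $\eta^TR^{-1}\eta$ and $\eta^TR^{-2}\eta$ shows that $q$ is orthogonal to both $\eta$ and $R^{-1}\eta$. Similarly, $\langle x,v\rangle=\langle x,Av\rangle=0$.

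The signal $p=v+Ax+kR^{-1}\eta$ satisfies $\dot p=-Bx$ and $p(0)=e$. Integrating the derivatives of $v^Tv+x^TBx+kq^Tq$ and of $p^TB^{-1}p$ gives

$$\langle v,Av\rangle+k\langle q,Rq\rangle=\tfrac12,\qquad \langle x,Ax\rangle+k\langle\eta,R^{-1}\eta\rangle=\tfrac12\,e^TB^{-1}e. \tag{10}$$

(i) Here (10) gives $\|q\|^2\le\tau^2/(2K_D)$ and $\|\eta\|^2\le1/(2f_0K_D)$. Add these and sum over the $N-1$ basis vectors.

(ii) Pairing the equation for $\dot v$ with $x$ gives $\|v\|^2=\langle x,Bx\rangle+k\|q\|^2$. By (10), therefore, $k\|q\|^2\le\|v\|^2\le1/(2g_0)$.

Choose an orthonormal eigenbasis $e_2,\dots,e_N$ of $R$, with eigenvalues $r_2\le\dots\le r_N$. Let $x_{mn},q_{mn},\eta_{mn}$ be the $m$th coordinates of the response to $e=e_n$. Since $\dot\eta_{mn}=r_mq_{mn}$, the sum $x_{mn}=q_{mn}+\eta_{mn}$ is orthogonal by (1). The hypothesis on the gains gives $R\preceq\kappa B$, hence $B^{-1}\preceq\kappa R^{-1}$. By (10),

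$$\sum_{m\le n}\|\eta_{mn}\|^2\le\sum_m\frac{r_n}{r_m}\|\eta_{mn}\|^2\le\frac{r_n\,e_n^TB^{-1}e_n}{2k}\le\frac\kappa{2k}.$$

Finally, $x_{mn}=x_{nm}$ because the transfer matrix is symmetric. Thus

$$NV_N\le2\sum_n\sum_{m\le n}\big(\|q_{mn}\|^2+\|\eta_{mn}\|^2\big)\le\frac{N-1}{K_I}\Big(\frac1{g_0}+\kappa\Big).\qquad∎$$

## References

[1] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, pp. 2235–2249, 2012.

[2] E. Tegling and H. Sandberg, "On the coherence of large-scale networks with distributed PI and PD control," *IEEE Control Systems Letters*, vol. 1, 2017. Statement and equation numbers, and our corrections, refer to arXiv:1703.03691.

[3] M. Andreasson, E. Tegling, H. Sandberg, and K. H. Johansson, "Coherence in synchronizing power networks with distributed integral control," arXiv:1703.10425, 2017.

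[4] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187, 2018.

[5] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[6] Y. Jiang, R. Pates, and E. Mallada, "Dynamic droop control in low-inertia power systems," arXiv:1908.10983, 2019.

[7] R. S. Langley, "A general mass law for broadband energy harvesting," *J. Sound Vib.*, vol. 333, 2014.

[8] J. M. C. Clark and M. C. Smith, "Power absorption invariance for Brownian spring forcing," in *IEEE Conf. on Decision and Control*, 2012.

[9] Y.-T. Chen and Y. H. Chai, "Effects of brace stiffness on performance of structures with supplemental Maxwell model-based brace-damper systems," *Earthquake Eng. Struct. Dyn.*, vol. 40, 2011.
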